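# Uniform Time Sampling Costs Diffusion Models Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models estimate a Besov density of smoothness $s$ in dimension $d$ at nearly the minimax rate when the score matching loss is integrated exactly over time and noise. Training replaces this integral by $M$ random draws, and we determine the cost of doing so. With $n$ data points and uniformly drawn times, the best total variation rate is, up to logarithms,
$$n^{-\frac{s}{2s+d}}+M^{-\frac{s}{2s+d+2}}.$$
Thus $n^{2/(2s+d)}$ draws per data point are necessary and sufficient for minimax optimality. The lower bound holds for every loss weighting, penalty and sampler, and for every finite hypothesis class below an explicit size. This size is polynomially larger than approximation requires, and we show that its exponent is sharp. We also obtain nearly matching rates in the Wasserstein distance and for power-law time distributions. The obstruction is not a lack of information, since each draw determines a clean data point. It comes from the convexity of the decision regions of least squares.

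## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a noising process. The reversal requires the score of the noised distribution, which is learned by regressing the added noise on the noisy point (Vincent, 2011). Oko, Akiyama and Suzuki (2023), abbreviated below as OAS, showed that this method attains the rate $n^{-s/(2s+d)}$ in total variation (TV) over Besov classes, up to logarithms. They also came arbitrarily close to the optimal exponent in the Wasserstein distance $W_1$.

Their main theorems integrate the loss of each data point over time and noise. In Section 4.1 they consider $M$ sampled triples of data index, time and noise instead. For uniform times their sufficient condition is $M\gtrsim n/\underline T$, where the stopping time $\underline T$ is polynomially small. For log-uniform times, $M=n$ suffices. They remark that one must either use polynomially many draws per point or change the time distribution, but give no lower bound.

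There are reasons to doubt that one exists. Reweighting the loss and changing the time distribution have the same effect on the expected objective. A network can share parameters across times. Moreover, a noisy point and its regression label determine the clean point, so $M=n$ draws already contain a constant fraction of the data set. This leads to our question:

*How many draws does score matching need under a given time distribution, if the weights and the architecture may be chosen freely?*

**Upper bounds with sampled losses.** Gao and Jiao (2026) obtain nearly minimax TV rates from one log-uniform draw per observation. Chakraborty et al. (2026) give polynomial sufficient numbers of draws for intrinsically low-dimensional data. These results do not address necessity.

**The choice of the time distribution.** Importance sampling of time is an established way to reduce variance (Nichol and Dhariwal, 2021). Ambrogioni et al. (2026) stress the difference between sampling and weighting. They and Bhatt et al. (2026, Proposition H.8) optimize the time distribution in models of fixed dimension, where it affects the constant in a parametric rate. To our knowledge, it has not been shown to affect the exponent of the best achievable rate.

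### 1.1 Our contributions

Let the times have density proportional to $t^{\alpha-1}$ with $0<\alpha\le1$. Uniform time is $\alpha=1$, and $\alpha=1/2$ makes small noise levels roughly uniform. Put
$$h_*=n^{-\frac1{2s+d}}\vee M^{-\frac1{2s+d+2\alpha}},$$
and call the logarithm of the number of hypotheses the *size* $H$.

(i) Every score matching procedure of size $H\le h_*^{-(s+d)}$ has worst-case risk at least $ch_*^s$ in TV and $ch_*^{s+1}$ in $W_1$. This follows from a lower bound for arbitrary schedules (Theorem 3.1).

(ii) For Besov integrability $p\ge1$, a class of ReLU networks of size $\tilde O(h_*^{-d})$ attains the TV bound up to logarithms. For $d\ge2$, the $W_1$ bound is attained up to an arbitrarily small loss in the exponent (Theorem 4.1).

(iii) The size restriction has the correct exponent. At sizes polynomially below $n^{(s+d)/(2s+d)}$, the minimax rate needs $n^{1+2\alpha/(2s+d)}$ draws up to logarithms. At sizes polynomially above it, polynomially fewer draws suffice (Theorem 5.1).

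### 1.2 Other related works

The density assumptions and logarithmic factors of OAS have been improved by Zhang et al. (2024) and Dou et al. (2024), whose estimators use the clean data directly. Yakovlev and Puchkin (2025) identified a gap in the generalization proof of OAS. We prove our own oracle inequality and do not use that step.

Our lower bound is related to estimation under communication constraints (Barnes et al., 2020). A limit on output bits is not enough here, because a minimax estimator can be described with $\tilde O(n^{d/(2s+d)})$ bits. The additional ingredient is convexity. We measure its effect by a loss of conditional variance, in the spirit of the convex influences of De et al. (2022). We also use the known facts that a strongly log-concave law has a bounded Stein kernel (see Fathi, 2019) and is nearly Gaussian when its variance is nearly maximal (Courtade and Fathi, 2020).

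The construction in (iii) estimates partition functions by Gumbel perturbations (Hazan and Jaakkola, 2012). It was motivated by the random polytopes of Nazarov (2003) and the approximation of majority by O'Donnell and Wimmer (2007).

## 2 Preliminaries

**Diffusion modeling.** The forward process is $dX_t=-\beta_tX_t\,dt+\sqrt{2\beta_t}\,dB_t$. Given $X_0$, the law of $X_t$ is $\mathcal N(m_tX_0,\sigma_t^2I)$, where $m_t=\exp(-\int_0^t\beta_u\,du)$ and $\sigma_t^2=1-m_t^2$. If $X_0$ has density $\nu$, we write $\nu_t$ for the density of $X_t$. The true density is $p_0$, with evolution $p_t$.

Given a field $f(x,t)$, start the backward SDE from $\mathcal N(0,I)$ at time $\overline T$, with $f$ in place of the score. Let $Q_t^f$ be its law at forward time $t$. The generated distribution $Q^f$ is the image of $Q^f_{\underline T}$ under projection onto $\Omega=[-1,1]^d$.

**Score matching with finitely many draws.** Let $Z_1,\dots,Z_n$ be i.i.d. from $p_0$. A *schedule* is a list $(i_j,t_j)_{j\le M}$ of data indices and times. With independent standard Gaussian vectors $\xi_j$, the inputs and labels are
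$$X_j=m_{t_j}Z_{i_j}+\sigma_{t_j}\xi_j,\qquad y_j=\frac{m_{t_j}Z_{i_j}-X_j}{\sigma_{t_j}^2}.$$
The schedule and the learner's random seed are jointly independent of the data and the noise. The *design* $\mathcal D$ consists of the schedule, the seed and the inputs. Score matching minimizes
$$\sum_{j=1}^M\lambda_j\|f(X_j,t_j)-y_j\|^2+\mathrm{pen}(f)\qquad\text{over } f\in\mathcal F. \tag{1}$$

**Class of procedures.** The lower bound uses only the following property of (1).

**Definition 2.1.** A *convex procedure of size $H$* chooses, measurably in $\mathcal D$, a partition of $\mathbb R^{dM}$ into at most $e^H$ convex Borel sets $C_\kappa$, and a probability measure $P_\kappa$ for each set. It returns $\hat P=P_K$, where $(y_1,\dots,y_M)\in C_K$.

The difference between the losses of two hypotheses is affine in the labels. Hence minimizing (1) over a finite ordered class, with ties going to the first minimizer, is a convex procedure of size $\log|\mathcal F|$. The class, weights and penalty may depend on the design, and any sampler may follow. The definition also covers these cases:

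- The networks of OAS with polylogarithmically many bits per weight have size $\tilde O(n^{d/(2s+d)})$.
- A draw from a Gibbs distribution on $\mathcal F$ is (1) with an independent Gumbel penalty.
- Convex procedures can be composed adaptively, because cells intersect and sizes add. This includes switching networks and selection by a validation loss.
- A minibatch gradient is affine in the labels. A first-order method with $S$ parameters, $T$ steps and gradient coordinates rounded to $b$ bits therefore has size at most $STb$.

### 2.1 Assumptions

**Assumption 2.2.** Fix $0<p,q\le\infty$, $s>d(1/p-1/2)_+$ and $a_0\in(0,1/2]$. The class $\mathcal P$ consists of the densities $\nu$ on $\Omega$ with $C_f^{-1}\le\nu\le C_f$ and $\|\nu\|_{B^s_{p,q}(\Omega)}\le C_B$, whose derivatives of every order are bounded by $C_B$ on $\Omega\setminus[-1+a_0,1-a_0]^d$. The uniform density satisfies all these inequalities strictly.

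This is the model of OAS with a boundary strip of fixed width.

**Assumption 2.3.** The function $\beta_t$ satisfies $0<\underline\beta\le\beta_t\le\overline\beta$ and lies in the unit ball of $C^\infty$, as in OAS. Also, $\underline T=n^{-A_1}$ and $\overline T=A_2\log n$, with fixed $A_1\ge2$ and $A_2\ge1/\underline\beta$.

In the *$\alpha$-schedule*, all indices and times are independent. Each $i_j$ is uniform on $\{1,\dots,n\}$, and each $t_j$ has density $\mu(t)\propto t^{\alpha-1}$ on $[\underline T,\overline T]$. Statements about this schedule assume that $n$ and $M$ are sufficiently large. The notation $\tilde O$ hides powers of $\log n$.

## 3 Lower bound for score matching

The total signal-to-noise ratio of the inputs made from $Z_i$ is $\Gamma_i=\sum_{j:i_j=i}m_{t_j}^2/\sigma_{t_j}^2$. Define the effective sample size at resolution $h$ by
$$n_{\rm eff}(h)=\mathbb E\sum_{i=1}^n\big(1\wedge h^2\Gamma_i\big).$$

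**Theorem 3.1.** For each $A\ge1$ there are $c,h_0>0$, depending only on $A$ and $\mathcal P$, with the following property. Take any schedule, any convex procedure of size $H$, and any $h\le h_0$ such that
$$n\wedge M\le h^{-A},\qquad n_{\rm eff}(h)\le Ah^{-(2s+d)},\qquad H\le Ah^{-(s+d)}.$$
Then
$$\sup_{p_0\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat P,p_0)\ge ch^s,\qquad \sup_{p_0\in\mathcal P}\mathbb E\,W_1(\hat P,p_0)\ge ch^{s+1}. \tag{2}$$
If $h\le h_0$ and $n\le h^{-(2s+d)}$, then (2) holds for every estimator.

The last sentence is the classical minimax bound. The proof is in Appendix A.

**Corollary 3.2.** Under the $\alpha$-schedule, every convex procedure of size $H$ satisfies (2) with
$$h=n^{-\frac1{2s+d}}\vee\Big(M^{-\frac1{2s+d+2\alpha}}\wedge H^{-\frac1{s+d}}\Big).$$
In particular, suppose $H\le n^{\frac{s+d}{2s+d}-\epsilon}$ for a fixed $\epsilon>0$. Then TV risk $\tilde O(n^{-s/(2s+d)})$ requires $M\ge n^{1+2\alpha/(2s+d)}/\log^{O(1)}n$.

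*Proof.* We may assume $h>n^{-1/(2s+d)}$, since otherwise the classical bound applies. Subadditivity and $m_t^2/\sigma_t^2\le(e^{2\underline\beta t}-1)^{-1}$ give
$$n_{\rm eff}(h)\lesssim\frac M{\overline T^\alpha}\int_0^\infty\Big(1\wedge\frac{h^2}{e^{2\underline\beta t}-1}\Big)t^{\alpha-1}dt\lesssim Mh^{2\alpha}.$$
For $\alpha=1$ the integral is $O(h^2\log(1/h))$, and $\overline T$ absorbs the logarithm. Since $M\le h^{-(2s+d+2\alpha)}$, Theorem 3.1 applies. ∎

**Remark 3.3.** The proof of Theorem 3.1 allows arbitrary $m_t$ and $\sigma_t>0$. Noise, data and velocity targets are all affine in $y_j$ given the design. For flow matching with $m_t=1-t$, $\sigma_t=t$ and uniform $t\in(0,1)$, we have $n_{\rm eff}(h)\le2Mh$. The lower bound is then $M^{-s/(2s+d+1)}$ for $H\le M^{(s+d)/(2s+d+1)}$.

### 3.1 Proof overview

**Channels with log-concave likelihoods.** Condition on the design and on suitable side information. The first coordinate of each data point then has a log-concave law that is close to a Gaussian. By convexity of the cells, the probability of each output is a log-concave function of that coordinate. Such a channel is almost affine in the following sense.

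**Lemma 3.4.** Let $\xi$ have the standard normal density $\gamma$, and let $K$ take finitely many values. Suppose each $\rho_\kappa(x)=\mathbb P(K=\kappa\mid\xi=x)$ is log-concave. Then there are affine functions $A_\kappa$ such that
$$\sum_\kappa\|\rho_\kappa-A_\kappa\|_{L^1(\gamma)}\le9\,I(\xi;K).$$

Pinsker's inequality would give the square root of the mutual information. The linear bound can be summed over the data points, and the total is $O(H)$ however large $n$ is.

**Splitting the response to a perturbation.** We perturb the uniform density by about $h^{-d}$ oscillating bumps of width $h$ and height about $h^s$. An accurate estimator must respond to a typical bump coefficient with derivative of order one.

The affine part of a channel barely detects a bump unless the inputs already locate the data point to within $h$. Its contribution is of order $h^s(h^dn_{\rm eff}(h))^{1/2}$ per bump. The nonlinear part contributes order $h^sH$ over all bumps together, or $h^{s+d}H$ per bump. These give the two main conditions of Theorem 3.1.

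## 4 Matching upper bounds

**Theorem 4.1.** Let $p\ge1$, use the $\alpha$-schedule, and suppose $n^{1/A}\le M\le n^A$ for a fixed $A$. There are a weight function $\lambda$ and a deterministic finite class $\mathcal F$ of time-switched ReLU networks with the following properties. Both $\log|\mathcal F|$ and the number of nonzero parameters are $\tilde O(h_*^{-d})$. The minimizer $\hat f$ of (1), with $\lambda_j=\lambda(t_j)$ and no penalty, satisfies
$$\sup_{p_0\in\mathcal P}\mathbb E\,\mathrm{TV}(Q^{\hat f},p_0)=\tilde O(h_*^s).$$
If $d\ge2$, then for each fixed $\epsilon>0$ there is such a pair $(\lambda,\mathcal F)$ with
$$\sup_{p_0\in\mathcal P}\mathbb E\,W_1(Q^{\hat f},p_0)\lesssim h_*^{s+1-\epsilon}.$$

These classes satisfy $\log|\mathcal F|\le h_*^{-(s+d)}$, so Corollary 3.2 applies to them. In particular, the required number of draws does not depend on the exponent of $\underline T$.

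The sampler needs the score at times far below $h_*^2$, where there are few draws. We give those times weight zero, and keep in $\mathcal F$ only networks that approximate the score of some member of $\mathcal P$ at all times. Two members of $\mathcal P$ that are close at time $ch_*^2$ are also close at time zero. Accuracy at the trained times therefore extends to the generated distribution. Appendix B gives the proof.

## 5 Sharpness of the size condition

Some restriction on size is unavoidable. A fine rectangular partition with $H=\tilde O(n)$ reveals every data point that was drawn. In fact, the lower bound starts to fail much earlier, exactly where its proof stops.

**Theorem 5.1.** Let $p\ge1$ and $0<\epsilon<1/(2s+d)$. Under the $\alpha$-schedule, there is a procedure of the form (1) with
$$M=\tilde O\big(n^{1+\frac{2\alpha}{2s+d}-2\alpha\epsilon}\big),\qquad H=\tilde O\big(n^{\frac{s+d}{2s+d}+(d+2)\epsilon}\big),$$
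whose worst-case TV risk is $O(n^{-s/(2s+d)})$.

As Definition 2.1 permits, its class and penalty depend on the design, and its output is decoded from the selected hypothesis. We do not propose it as a training method.

The mechanism is that one maximization of size $\tilde O(L)$ can evaluate a sum of log-convex functions of the data to relative accuracy $1/L$. Reading $L$ of the data points would give accuracy only $1/\sqrt L$. Taking $L$ slightly above $h^{-s}$ for each of $h^{-d}$ coefficients explains the exponent $s+d$. The proof is in Appendix C.

## 6 Conclusion

The distribution of training times changes the statistical exponent of score matching. Uniform times add two to the dimension in the term governed by the number of draws. No reweighting or choice of architecture removes this cost below the size threshold, and the exponent of that threshold is sharp.

The lower bound concerns finite descriptions, so it does not cover exact minimization over real-valued parameters. It covers gradient methods only within the stated bit budget. The full trade-off between $M$ and $H$ above the threshold remains open.

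## A Proof of the lower bound

### A.1 Proof of Lemma 3.4

Let $f\propto\rho\gamma$ be a probability density with $\rho$ log-concave. Write $b$ and $V$ for its mean and variance. We first show that
$$\|f-\gamma(\cdot-b)\|_1\le4(1-V). \tag{3}$$

Put
$$T(x)=\int_x^\infty(z-b)f(z)\,dz=\int_{-\infty}^x(b-z)f(z)\,dz.$$
Then $T\ge0$, $\int T=V$, and $T$ vanishes off the interior of the support of $f$.

We claim that $T\le f$. Take $x$ in that interior and a supergradient $g$ of $\log\rho$ at $x$. If $g\le b$, then $f'(z)\le-(z-b)f(z)$ for almost every $z>x$ in the support. Integrating to the right endpoint gives $T(x)\le f(x)$. If $g\ge b$, integrate $f'(z)\ge(b-z)f(z)$ from the left endpoint instead.

Now let $|u|\le1$. The Stein equation
$$F'(x)-(x-b)F(x)=u(x)-\int u\,\gamma(\cdot-b)$$
has a bounded solution with $\|F'\|_\infty\le4$ (Chen et al., 2011, Lemma 2.4). Since $\int(x-b)Ff=\int F'T$,
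$$\Big|\int u\,\big(f-\gamma(\cdot-b)\big)\Big|=\Big|\int F'(f-T)\Big|\le4(1-V).$$
This proves (3). Taylor's formula and $\|\gamma''\|_1\le1$ also give
$$\|\gamma(\cdot-b)-(1+bx)\gamma\|_1\le b^2/2.$$

Let $q_\kappa=\mathbb P(K=\kappa)$. Let $b_\kappa$ and $V_\kappa$ be the mean and variance of $\xi$ given $K=\kappa$. Set $A_\kappa(x)=q_\kappa(1+b_\kappa x)$, with $A_\kappa=0$ if $q_\kappa=0$. The law of total variance says that $\sum q_\kappa(1-V_\kappa)=\sum q_\kappa b_\kappa^2$. Therefore
$$\sum_\kappa\|\rho_\kappa-A_\kappa\|_{L^1(\gamma)}\le\frac92\sum_\kappa q_\kappa b_\kappa^2\le9\,I(\xi;K).$$
The last step uses that a law with mean $b$ has relative entropy at least $b^2/2$ with respect to $\gamma$. ∎

### A.2 The family of densities

Put $s'=s\wedge1$ and $r=\lceil A/s'\rceil$. Choose a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. Let $\psi$ be a multiple of $\chi^{(r)}$ with $\|\psi\|_\infty=1$, and set $\phi(x)=\psi(x_1)\prod_{l\ge2}\chi(x_l)$.

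Assume $h\le1/16$. Place $N=\lfloor1/h\rfloor^d$ disjoint open cubes of side $h$ in $[-1/2,1/2]^d$, with lower corners $x^{(k)}$. Define
$$\phi_k(x)=\phi\Big(\frac{x-x^{(k)}}h\Big),\qquad w_\theta=1+a\sum_k\theta_k\phi_k,\qquad p_\theta=2^{-d}w_\theta\mathbf 1_\Omega,$$
where $\theta\in[-1,1]^N$ and $a=c_0h^s$. The constants hidden below do not depend on the small constant $c_0$.

The modulus of smoothness of $p_\theta$ of order $\ell=\lfloor s\rfloor+1$ at scale $t$ is $O(a(1\wedge(t/h)^\ell))$. Its Besov seminorm is therefore $O(c_0)$. For small $c_0$ we have $p_\theta\in\mathcal P$ and
$$\tfrac12\le w_\theta\le\tfrac32,\qquad \partial_1^2\log w_\theta\le2a\|\psi''\|_\infty h^{-2}\le h^{s'-2}. \tag{4}$$

Let $\hat\theta_k$ be $2^d\int\phi_k\,d\hat P/(ah^d\|\phi\|_2^2)$, clipped to $[-1,1]$. This equals $\theta_k$ if $\hat P=p_\theta$. Every sum $\sum_k\pm\phi_k$ is bounded by one and is $O(1/h)$-Lipschitz. Hence
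$$ah^d\sum_k|\hat\theta_k-\theta_k|\lesssim\mathrm{TV}(\hat P,p_\theta)\wedge h^{-1}W_1(\hat P,p_\theta). \tag{5}$$

Put $g_k(\theta)=\mathbb E_\theta\hat\theta_k$, which is a polynomial in $\theta$. It suffices to prove
$$\sum_k|\partial_kg_k(\theta)|\le N/2\qquad\text{for all }\theta. \tag{6}$$
Indeed, let $\theta$ be uniform on $[-1,1]^N$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
$$\mathbb E[2\theta_k(\theta_k-g_k)]=\mathbb E[(1-\theta_k^2)(1-\partial_kg_k)]\ge\tfrac23-\mathbb E|\partial_kg_k|.$$
Thus (6) implies $\sum_k\mathbb E|\hat\theta_k-\theta_k|\ge N/12$, and (5) gives (2).

Differentiating the likelihood yields
$$\partial_kg_k=\mathbb E_\theta\Big[\hat\theta_k\sum_i\ell_{ik}\Big],\qquad \ell_{ik}=\frac{a\phi_k(Z_i)}{w_\theta(Z_i)}. \tag{7}$$
For each $k$, the $\ell_{ik}$ are independent and centered, with variance $O(a^2h^d)$. So $|\partial_kg_k|\lesssim a\sqrt{nh^d}$ for every estimator. This proves the last sentence of Theorem 3.1.

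### A.3 Reduction to one-dimensional channels

Fix $\theta$, and condition on the schedule and the seed until the final step. Let $\mathcal I$ be the set of indices in the schedule, so $|\mathcal I|\le h^{-A}$. The other data points are independent of the output and do not contribute to (7).

Write $Z_i=(U_i,Z_i')$, where $U_i$ is the first coordinate. For $i\in\mathcal I$, introduce an auxiliary observation $V_i=U_i+h^{1-s'/2}\zeta_i$, with independent standard normals $\zeta_i$. Let $\mathcal G$ be generated by the design and all pairs $(Z_i',V_i)$. Define
$$v_i^{-1}=\Gamma_i+h^{s'-2},\qquad R_i=v_i\Big(\sum_{j:i_j=i}\frac{m_{t_j}X_{j,1}}{\sigma_{t_j}^2}+h^{s'-2}V_i\Big).$$
Then $v_i\le h$, and $R_i-U_i$ is $\mathcal N(0,v_i)$ and independent of $Z_i$.

Let $\gamma_i$ be the density of $\mathcal N(R_i,v_i)$. Given $\mathcal G$, the $U_i$ are independent with densities
$$\pi_i(u)=z_i^{-1}\mathbf 1_{[-1,1]}(u)\,w_\theta(u,Z_i')\,\gamma_i(u),$$
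where $z_i$ normalizes. These densities are log-concave by (4).

Given $\mathcal G$, the labels are affine in $(U_i)_{i\in\mathcal I}$. Each event $\{K=\kappa\}$ thus corresponds to a convex subset of $\mathbb R^{\mathcal I}$. Integrate its indicator against $\prod_{l\ne i}\pi_l$ and call the result $\rho_{i\kappa}(u)$. This function is defined for every real $u$ and is log-concave by Prékopa's theorem (1973). Also $\sum_\kappa\rho_{i\kappa}=1$.

Write $I_i(\pi)$ for the mutual information of the channel $(\rho_{i\kappa})_\kappa$ with input law $\pi$. Independence of the $U_i$ gives, for each value of the conditioning variables,
$$\sum_iI_i(\pi_i)\le I\big((U_i)_{i\in\mathcal I};K\big)\le H.$$

Call $i$ *interior* if $|R_i|\le3/4$, and put $\varepsilon_h=2e^{-1/(32h)}$. For interior $i$, the mass of $\gamma_i$ outside $[-1,1]$ is at most $\varepsilon_h$. Its normalized restriction $\bar\gamma_i$ to $[-1,1]$ satisfies $\bar\gamma_i\le3\pi_i$. The formula
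$$I_i(\pi)=\min_Q\int\mathrm{KL}\big(\rho_{i\cdot}(u)\,\|\,Q\big)\,\pi(du)$$
then gives $I_i(\bar\gamma_i)\le3I_i(\pi_i)$.

Apply the chain rule with the indicator of $[-1,1]$, whose entropy under $\gamma_i$ is at most $2\sqrt{\varepsilon_h}$. This yields $I_i(\gamma_i)\le3I_i(\pi_i)+\varepsilon_hH+2\sqrt{\varepsilon_h}$. Since $|\mathcal I|\sqrt{\varepsilon_h}\lesssim1$,
$$\sum_{i\ \rm interior}I_i(\gamma_i)\lesssim H+1. \tag{8}$$

### A.4 Proof of Theorem 3.1

We split $\ell_{ik}=\ell^{\rm lin}_{ik}+\ell^{\rm rem}_{ik}$. Write $x=(u-R_i)/\sqrt{v_i}$ and define
$$\eta_{ik}=\int\phi_k(u,Z_i')\gamma_i(u)\,du,\qquad \eta'_{ik}=\int x\,\phi_k(u,Z_i')\gamma_i(u)\,du.$$
Let $e_0$ and $e_1$ be the multiples of $\mathbf 1_{|x|\le1}$ and $x\mathbf 1_{|x|\le1}$ for which $\int e_0\gamma=\int xe_1\gamma=1$. For interior $i$, set
$$r_{ik}(u)=\phi_k(u,Z_i')-\eta_{ik}e_0(x)-\eta'_{ik}e_1(x),\qquad \ell^{\rm rem}_{ik}=\frac{a\,r_{ik}(U_i)}{w_\theta(Z_i)}.$$
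For the other indices, set $\ell^{\rm rem}_{ik}=0$.

Since $\sqrt{v_i}\le1/4$, the function $r_{ik}$ is supported in $[-1,1]$. It is orthogonal to affine functions in $L^2(\gamma_i)$, so $\mathbb E[\ell_{ik}^{\rm rem}\mid\mathcal G]=0$. Moreover, $\sum_k|\phi_k|\le1$ implies $\sum_k|r_{ik}|\lesssim1$.

**The remainder.** For interior $i$ we have $z_i\ge1/3$. Let $A_{i\kappa}$ be the affine functions from Lemma 3.4, applied with input law $\gamma_i$. Given $\mathcal G$, the estimate $\hat\theta_k$ is a function of $K$, and
$$\mathbb E[\hat\theta_k\ell_{ik}^{\rm rem}\mid\mathcal G]=\frac a{z_i}\sum_\kappa\hat\theta_k(\kappa)\int(\rho_{i\kappa}-A_{i\kappa})\,r_{ik}\,\gamma_i.$$
Summing absolute values over $k$ gives $O(aI_i(\gamma_i))$. By (8),
$$\sum_k\Big|\mathbb E\Big[\hat\theta_k\sum_i\ell^{\rm rem}_{ik}\Big]\Big|\lesssim a(H+1). \tag{9}$$

**The linear part.** The variable $\ell^{\rm lin}_{ik}$ is centered and depends only on $(Z_i,R_i)$. For fixed $k$, these variables are therefore independent. If $i$ is not interior and $\phi_k(Z_i)\ne0$, then $|R_i-U_i|>1/4$. Thus
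$$\mathbb E(\ell^{\rm lin}_{ik})^2\lesssim a^2\,\mathbb E(\eta_{ik}^2+\eta_{ik}'^2)+a^2h^d\varepsilon_h.$$

The joint density of $(R_i,Z_i')$ is at most one. As a function of $R_i$, the quantity $\eta_{ik}$ is a Gaussian convolution, and $\eta'_{ik}=\sqrt{v_i}\,\partial_{R_i}\eta_{ik}$. Plancherel's identity gives
$$\mathbb E(\eta_{ik}^2+\eta_{ik}'^2)\lesssim h^d\int|\hat\psi(\omega)|^2\Big(1+\frac{v_i\omega^2}{h^2}\Big)e^{-v_i\omega^2/h^2}d\omega\lesssim h^d\Big(1\wedge\frac{h^2}{v_i}\Big)^r.$$
Here we used $|\hat\psi(\omega)|\propto|\omega|^r|\hat\chi(\omega)|$ and $(1+y)e^{-y}\lesssim1\wedge y^{-r}$.

Next, $(1\wedge h^2/v_i)^r\lesssim(1\wedge h^2\Gamma_i)+h^{s'r}$ and $|\mathcal I|h^{s'r}\le1$. Sum the variances, average over the schedule and the seed, and apply Cauchy–Schwarz:
$$\Big|\mathbb E\Big[\hat\theta_k\sum_i\ell^{\rm lin}_{ik}\Big]\Big|\lesssim a\sqrt{h^d(n_{\rm eff}(h)+1)}. \tag{10}$$

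Combining (7), (9) and (10) with the hypotheses,
$$\sum_k|\partial_kg_k|\lesssim Na\sqrt{h^d(n_{\rm eff}(h)+1)}+a(H+1)\lesssim c_0N.$$
A sufficiently small $c_0$ gives (6). ∎

## B Proof of the upper bounds

Choose $h\in[h_*,2h_*]$ with $2/h$ an integer, and fix a small $\delta>0$. Let $\tau_0=\underline T$ and $\tau_1=2h^{2-\delta}$. Continue by doubling until the first $\tau_J\ge1$, and put $\tau_{J+1}=\overline T$. Block $i$ is $[\tau_i,\tau_{i+1})$, and there are $O(\log n)$ blocks. Write
$$\mathcal E_t(f,\nu)=\int\|f(x,t)-\nabla\log\nu_t(x)\|^2\,\nu_t(x)\,dx.$$

### B.1 Existing results

**Approximation.** We use Theorem 3.1 and Lemmas B.7 and C.2 of OAS in the following form. Put $S_0=h^{-d}$ and $S_i=\tau_i^{-d/2}h^{-d\delta/2}$ for $i\ge1$. For each block there is a finite set $\mathcal F_i$ of ReLU networks with these properties:

- Both $\log|\mathcal F_i|$ and the number of nonzero parameters are $\tilde O(S_i)$.
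- Every $f\in\mathcal F_i$ satisfies $\|f(x,t)\|\le B/\sigma_t$, with $B=O(\sqrt{\log n})$.
- Every $\nu\in\mathcal P$ has an approximant $f_{\nu,i}\in\mathcal F_i$. On block $i$, the quantity $\sigma_t^2\mathcal E_t(f_{\nu,i},\nu)$ is $\tilde O(h^{2s})$ if $i=0$ and $\tilde O(h^{2s+2})$ if $i\ge1$.

The first two cited results, with $N=h^{-d}$, supply the approximants. The third supplies a $1/n$-net of them in the supremum norm on $[-n,n]^{d+1}$. Passing to this net adds $O(n^{-2})$ to the squared error, and $n^{-2}\le h^{2s+2}$.

Let $f_\nu$ equal $f_{\nu,i}$ on block $i$. Our class is the finite set $\mathcal F=\{f_\nu:\nu\in\mathcal P\}$. Since $S_i\le h^{-d}$, it has the claimed size.

**Sampling error.** For $\nu\in\mathcal P$ and $\|f\|\le B/\sigma_t$, Girsanov's theorem (Chen et al., 2023; OAS, Appendix D.1) gives
$$\mathrm{TV}(Q_t^f,\nu_t)\lesssim n^{-1}+\Big(\int_t^{\overline T}\mathcal E_u(f,\nu)\,du\Big)^{1/2}. \tag{11}$$
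The argument of OAS, Lemmas D.5–D.7, gives
$$W_1(Q^f,\nu)\le\tilde O(1)\Big[n^{-1}+\sum_i\Big((\tau_{i+1}\wedge1)\int_{\tau_i}^{\tau_{i+1}}\mathcal E_t(f,\nu)\,dt\Big)^{1/2}\Big]. \tag{12}$$

We recall why (12) holds for our blocks. Initialization and early stopping cost $O(1/n)$. Replace the exact score by $f$ one block at a time, starting with block zero. By Girsanov's theorem, consecutive path laws differ in TV by at most a constant times the square root of that block's integrated error.

These two laws agree at forward time $\tau_{i+1}$. We may therefore subtract from a Lipschitz test function of the projected endpoint its value at that time. The difference is bounded. By the drift bound and Gaussian increment bounds, it is $\tilde O(\sqrt{\tau_{i+1}\wedge1})$ with probability $1-O(1/n)$ under both laws. Summing over blocks gives (12).

### B.2 Recovering a density from its diffusion

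**Lemma B.1.** There is $c>0$ such that, with $t_*=ch^2$, all $\nu,\nu'\in\mathcal P$ satisfy
$$\|\nu-\nu_{\underline T}\|_1\lesssim h^s,\qquad \|\nu-\nu'\|_1\le2\|\nu_{t_*}-\nu'_{t_*}\|_1+O(h^s).$$

*Proof.* Since $p\ge1$, the class $\mathcal P$ is bounded in $B^s_{1,\infty}(\Omega)$. By Whitney's inequality (see DeVore and Popov, 1988), each member is within $O(h^s)$ in $L^1$ of a piecewise polynomial of degree at most $\lfloor s\rfloor$ on the grid of mesh $h$.

Extend such a piecewise polynomial $g$ by zero. Equivalence of norms on polynomials shows that its distributional gradient has total mass $O(\|g\|_1/h)$. For $t\le1$, the forward evolution is a dilation by $1-O(t)$ followed by convolution at scale $O(\sqrt t)$. Consequently
$$\|g_t-g\|_1\le C(\sqrt t/h)\|g\|_1.$$
The evolution also contracts $L^1$. The first claim follows because $\sqrt{\underline T}\le h^{s+1}$. For the second, let $g$ approximate $\nu-\nu'$ and choose $C\sqrt c\le1/2$, so that $\|g\|_1\le2\|g_{t_*}\|_1$. ∎

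### B.3 Generalization with finitely many draws

Let $\mathcal T_i$ be the part of block $i$ above $t_*$, and let $f^\circ=f_{p_0}$. Define
$$\mathcal R_i(f)=\int_{\mathcal T_i}\mathcal E_t(f,p_0)\,dt,\qquad \hat L_i(f)=\frac1M\sum_j\frac{\mathbf 1\{t_j\in\mathcal T_i\}}{\mu(t_j)}\|f(X_j,t_j)-y_j\|^2.$$

**Lemma B.2.** With probability at least $1-4/n$, every $f\in\mathcal F_i$ satisfies
$$\mathcal R_i(f)\le2\big(\hat L_i(f)-\hat L_i(f^\circ)\big)+3\mathcal R_i(f^\circ)+\tilde O(S_ih^{2s+d}).$$

*Proof.* Put
$$\Lambda=\int_{\mathcal T_i}\sigma_t^{-2}dt=\tilde O(1),\qquad W=\sup_{t\in\mathcal T_i}\frac1{\mu(t)\sigma_t^2}=\tilde O(h^{-2\alpha}).$$
Evaluate all fields at $(m_tz+\sigma_t\xi,t)$ and define
$$D_f(z,t,\xi)=\frac{\mathbf 1\{t\in\mathcal T_i,\ \|\xi\|\le B\}}{\mu(t)}\big\langle f-f^\circ,\ f+f^\circ+2\xi/\sigma_t\big\rangle,$$
$$d_f(z)=\mathbb E_{t,\xi}D_f,\qquad g_f(z)=\int_{\mathcal T_i}\mathbb E_\xi\|f-f^\circ\|^2dt.$$
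Write $P$ and $P_n$ for the population and sample means in $z$. Write $\bar D_f$ for the mean of $D_f$ over the $M$ draws.

Enlarge the constant in $B$. With probability at least $1-1/n$, no draw is truncated, and then $\bar D_f=\hat L_i(f)-\hat L_i(f^\circ)$. Vincent's identity and the Gaussian tail bound give $Pd_f=\mathcal R_i(f)-\mathcal R_i(f^\circ)+O(1/n)$.

The bound on the fields and Cauchy–Schwarz give
$$g_f\le4B^2\Lambda,\qquad d_f^2\le16B^2\Lambda g_f,\qquad |D_f|\le8B^2W,\qquad \mathbb E_{t,\xi}D_f^2\le16B^2Wg_f.$$
Apply Bernstein's inequality twice to the data, and once to the draws conditionally on the data. With probability at least $1-3/n$, simultaneously for all $f\in\mathcal F_i$,
$$P_ng_f\le2Pg_f+\Delta,\qquad Pd_f-P_nd_f\le\tfrac18Pg_f+\Delta,\qquad P_nd_f-\bar D_f\le\tfrac1{16}P_ng_f+\Delta,$$
where
$$\Delta=CB^2\Big(\frac\Lambda n+\frac WM\Big)\log(n|\mathcal F_i|)=\tilde O(S_ih^{2s+d}).$$
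Thus $Pd_f\le\bar D_f+\frac14Pg_f+3\Delta$. Substitute $Pg_f\le2\mathcal R_i(f)+2\mathcal R_i(f^\circ)$ and rearrange. ∎

### B.4 Proof of Theorem 4.1

For positive numbers $\omega_i$, take $\lambda(t)=\omega_i/\mu(t)$ on $\mathcal T_i$ and $\lambda(t)=0$ below $t_*$. The minimizer has the form $\hat f=f_{\hat\nu}$ with $\hat\nu\in\mathcal P$. Sum Lemma B.2 over the blocks with weights $\omega_i$. The empirical terms have a nonpositive sum, so
$$\sum_i\omega_i\mathcal R_i(\hat f)\le\sum_i\omega_i\big(3\mathcal R_i(f^\circ)+\tilde O(S_ih^{2s+d})\big). \tag{13}$$
The exceptional event has probability $\tilde O(1/n)$. It is negligible because both distances are bounded on $\Omega$.

**The rate in TV.** Take $\omega_i=1$, so that (13) is $\tilde O(h^{2s})$. By (11), $Q^{\hat f}_{t_*}$ is within $\tilde O(h^s)$ of both $p_{t_*}$ and $\hat\nu_{t_*}$. Lemma B.1 gives $\|p_0-\hat\nu\|_1=\tilde O(h^s)$. Applying (11) at $\underline T$ with the first claim of that lemma gives $\mathrm{TV}(Q^{\hat f},\hat\nu)=\tilde O(h^s)$. The triangle inequality finishes this case.

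**The rate in $W_1$.** Take $\omega_i=\tau_{i+1}\wedge1$ and put $\varepsilon=h^{s+1-d\delta/4}$. For $d\ge2$ we have $\omega_iS_i\lesssim h^{2-d-d\delta/2}$ on every block. Hence (13) is $\tilde O(\varepsilon^2)$. The approximation bounds also give
$$\sum_i\omega_i\int_{\tau_i}^{\tau_{i+1}}\mathcal E_t(\hat f,\hat\nu)\,dt=\tilde O(\varepsilon^2).$$
Therefore $W_1(Q^{\hat f},\hat\nu)=\tilde O(\varepsilon)$ by (12).

It remains to compare $\hat\nu$ with $p_0$. Let $G_t=p_t-\hat\nu_t$. For $t\in[t_*,2]$, every block meeting $[t,\overline T]$ has $\omega_i\ge t/2$. Two applications of (11) give $\|G_t\|_1=\tilde O(\varepsilon/\sqrt t)$. Lemma B.1 then gives $\|G_0\|_1=\tilde O(\varepsilon/h)$.

Let $\|\cdot\|_*$ be the norm dual to $1$-Lipschitz functions, on signed measures of mass zero. For $0\le t<t'\le2$, the form of the forward kernel and the Gaussian tails of $|G_t|$ imply
$$\|G_t-G_{t'}\|_*\lesssim\sqrt{t'-t}\int(1+\|x\|)\,|G_t|\,dx\lesssim\sqrt{t'-t}\,\big(\sqrt{\log n}\,\|G_t\|_1+n^{-1}\big).$$
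Telescope along $0,t_*,2t_*,4t_*,\dots$, stopping at a time $t'\in[1,2)$. Each difference is $\tilde O(\varepsilon)$, and so is $\|G_{t'}\|_*\le\int\|x\|\,|G_{t'}|\,dx$. Thus $W_1(p_0,\hat\nu)=\tilde O(\varepsilon)$. Choose $\delta<4\epsilon/d$. ∎

## C Proof of Theorem 5.1

### C.1 A reference estimator

Take $h\asymp n^{-1/(2s+d)}$ with $2/h$ an integer. Put $\bar t=(n^\epsilon h)^2$ and $M=\lceil n/\mu([\underline T,\bar t])\rceil$, which has the claimed order.

Let $\mathcal I$ be the set of data indices drawn at some time $t_j\le\bar t$. Each index belongs to $\mathcal I$ with probability at least $1-1/e$, and these events are pairwise negatively correlated. For $i\in\mathcal I$, let $j(i)$ be its first such draw and set $R_i=X_{j(i)}/m_{t_{j(i)}}$. By Chebyshev's inequality and Gaussian tails, with probability $1-O(1/n)$,
$$|\mathcal I|\ge n/2,\qquad \|Z_i-R_i\|\le\varrho:=Cn^\epsilon h\sqrt{\log n}\quad\text{for all } i\in\mathcal I. \tag{14}$$
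Put $\Theta=\varrho/h$.

On the unit cube, choose a basis $(\pi_b)$ of the polynomials of degree at most $\lfloor s\rfloor$. Choose smooth functions $\varphi_b$, compactly supported in its interior, with $\int\varphi_b\pi_{b'}=\mathbf 1\{b=b'\}$. For a grid cube $Q$ of side $h$ and lower corner $x_Q$, let
$$\varphi_{Q,b}(x)=\varphi_b\Big(\frac{x-x_Q}h\Big),\qquad \pi_{Q,b}(x)=h^{-d}\pi_b\Big(\frac{x-x_Q}h\Big)\mathbf 1_Q(x).$$
The map $\nu\mapsto\sum_{Q,b}(\int\nu\varphi_{Q,b})\pi_{Q,b}$ is an $L^1$-bounded projection onto piecewise polynomials. Its error on $\mathcal P$ is therefore $O(h^s)$.

The empirical coefficients
$$c_{Q,b}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\varphi_{Q,b}(Z_i)$$
have variance $O(h^d/n)$ given any schedule with $|\mathcal I|\ge n/2$. Thus $\sum c_{Q,b}\pi_{Q,b}$ has $L^1$ risk $O(h^s)$. It suffices to recover these coefficients, on the event (14), with total expected absolute error $O(h^s)$.

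### C.2 Computing a coefficient by affine maximization

Let $\mathcal I_Q=\{i\in\mathcal I:\mathrm{dist}(R_i,Q)\le\varrho\}$. These sets depend only on the design, and $\sum_Q|\mathcal I_Q|\lesssim\Theta^d|\mathcal I|$. On (14), only $\mathcal I_Q$ contributes to $c_{Q,b}$. If it is empty, estimate the coefficient by zero.

Otherwise fix $Q$ and $b$. Set $x_i=(Z_i-R_i)/\varrho$ and $\eta=c\Theta^{-2}$, and define on the unit ball
$$w_i^\pm(x)=\log\big(e^{\|x\|^2}\pm\eta\,\varphi_{Q,b}(R_i+\varrho x)\big).$$
For a small constant $c$, these functions have bounded gradients and Hessians between $I$ and $3I$. The sums $S^\pm=\sum_{i\in\mathcal I_Q}e^{w_i^\pm(x_i)}$ lie in $[|\mathcal I_Q|/2,\,3|\mathcal I_Q|]$, and
$$c_{Q,b}=\frac{S^+-S^-}{2\eta|\mathcal I|}. \tag{15}$$

Fix a sign and omit it. Let $L=\lceil\Theta^{d+2}h^{-s}\rceil$, and let $\mathcal N$ be a $1/L$-net of the unit ball with $O(L^d)$ points. For each tuple $\mathbf i\in\mathcal I_Q^L$, use the seed to draw an independent standard Gumbel variable $G_{\mathbf i}$. Over $(\mathbf i,z)\in\mathcal I_Q^L\times\mathcal N^L$, maximize
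$$G_{\mathbf i}+\sum_{l=1}^L\big[w_{i_l}(z_l)+\langle\nabla w_{i_l}(z_l),\,x_{i_l}-z_l\rangle\big]. \tag{16}$$
Each of these expressions is affine in the data.

The gap between $w_i(x)$ and its tangent at $z$ lies between $\frac12\|x-z\|^2$ and $\frac32\|x-z\|^2$. Hence the maximum of (16) is within $3/(2L)$ of
$$\max_{\mathbf i}\Big(G_{\mathbf i}+\sum_lw_{i_l}(x_{i_l})\Big)=L\log S+G.$$
Here $G$ is standard Gumbel given the data and the draws, because $\sum_{\mathbf i}\exp\sum_lw_{i_l}(x_{i_l})=S^L$.

At a maximizer, each $z_l$ maximizes its own summand, so $\|x_{i_l}-z_l\|\le\sqrt3/L$. The number $V=G_{\mathbf i}+\sum_lw_{i_l}(z_l)$ therefore satisfies
$$|V-L\log S|\le|G|+O(1).$$
It can be computed from the design and the maximizer alone.

Let $\hat S$ be $e^{V/L}$ clipped to $[|\mathcal I_Q|/2,\,3|\mathcal I_Q|]$. Then $\mathbb E|\hat S-S|\lesssim|\mathcal I_Q|/L$. Substituting $\hat S^\pm$ into (15) gives coefficients with
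$$\sum_{Q,b}\mathbb E|\hat c_{Q,b}-c_{Q,b}|\lesssim\Theta^{d+2}/L\le h^s.$$

### C.3 Realization by score matching

Perform all these maximizations at once by maximizing their sum over the product of their index sets. The logarithm of the number of choices is
$$O(h^{-d}L\log n)=\tilde O\big(n^{\frac{s+d}{2s+d}+(d+2)\epsilon}\big).$$

Each choice has an objective of the form $c+\sum_{i\in\mathcal I}\langle u_i,Z_i\rangle$, with coefficients determined by the design. The inputs are almost surely distinct. We can therefore associate to this choice a field with
$$f(X_{j(i)},t_{j(i)})=\frac{\sigma_{t_{j(i)}}^2}{2m_{t_{j(i)}}}\,u_i\qquad(i\in\mathcal I)$$
that vanishes at the other inputs.

With $\lambda_j=1$, its squared loss equals $\sum_j\|y_j\|^2-\sum_i\langle u_i,Z_i\rangle$ plus a term determined by $f$ and the design. Choose $\mathrm{pen}(f)$ to cancel that term and subtract $c$. Minimizing (1) over this indexed family now performs the required maximization.

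Finally, return the normalized positive part of $\sum\hat c_{Q,b}\pi_{Q,b}$, or the uniform density if that part vanishes. This at most doubles the $L^1$ error. The failure of (14) contributes $O(1/n)$, so the TV risk is $O(h^s)$. ∎
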